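# SELF-REGULARIZATION CAPABILITIES OF FUZZY SYSTEMS: SHARP RATES FOR LEAST SQUARES UNDER A GRADIENT BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**—The statistical efficiency of fuzzy systems trained by least squares under a known gradient bound is determined when the number of rules is large. The estimator then coincides asymptotically with Lipschitz least squares. With $N\ge3$ uniformly distributed inputs and $n$ observations, its worst-case uniform error is $n^{-1/(2N)}$, which is polynomially worse than the minimax rate $n^{-1/(N+2)}$. At typical smooth surfaces, however, it is shown to be polynomially *better* than the minimax rate. For a $C^2$ surface lying strictly inside the constraint, the mean absolute error on interior regions with nonsingular Hessian is $n^{-1/4}$ for $N=3$ and $n^{-1/N}$ for $N\ge4$. All rates hold up to logarithmic factors and have matching lower bounds, with Gaussian noise assumed for the lower bound $n^{-1/4}$. Thus an estimator with no tuning parameter has the rates of a kernel smoother with bandwidth $n^{-1/(2N)}$. The proof rests on a symmetry of the dual transportation problem.

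**Index terms**—fuzzy systems, sieve estimation, Lipschitz regression, least squares learning, rates of convergence, implicit regularization

## I. INTRODUCTION AND MOTIVE

Additive fuzzy systems are universal approximators (Kosko [10], Wang and Mendel [17]). Building on Gallant and White [8], Landajo [13] proved that they can also learn. If an expert supplies a bound on the regression surface and its first derivatives, least squares over the fuzzy systems obeying that bound is uniformly consistent. Unusually for a sieve estimator, the number of rules may grow arbitrarily fast. The efficiency of the estimator is left in [13] as an open question. We answer it in the regime where the expert's bound is the only protection against overfitting.

In that regime the estimator is essentially least squares over a Lipschitz ball, and existing theory is discouraging. *First*, for $N\ge3$ the entropy integral of the ball diverges, and the classical bound on the error is $n^{-1/(2N)}$ (Birgé and Massart [3]). The minimax rate is $n^{-1/(N+2)}$ (Stone [16]). *Secondly*, such gaps can be real. See Kur et al. [11] for convex regression, and the recent preprint [18] for lower bounds on the risk and bias of Lipschitz least squares. *Finally*, the general positive result of Kur, Putterman and Rakhlin [12] controls only the variance, and only at the minimax order. Faster rates are known in isotonic and convex regression [9], [11], at special surfaces where the shape constraint is active. At a surface strictly inside a Lipschitz ball, the local entropy is of the same order as that of the whole ball, so those arguments give no gain.

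We show that the estimator nevertheless beats the minimax rate at typical smooth surfaces, and we find the exact exponent. The table gives the exponent $a$ in an error of order $n^{-a}$.

| Inputs | Worst case | Lipschitz minimax | Smooth, nonsingular Hessian |
|---|---|---|---|
| $N=3$ | $1/6$ | $1/5$ | $1/4$ |
| $N\ge4$ | $1/(2N)$ | $1/(N+2)$ | $1/N$ |

The reason is that the estimator spends its gradient allowance on fitting the noise between neighbouring observations. This makes it rigid at larger scales. To our knowledge, no rate below the minimax one was previously known for this estimator at an interior surface, even a constant one.

The proof borrows two ideas from the theory of random media. Dembin et al. [6] bound the fluctuations of random minimal surfaces by combining a distributional symmetry with concentration. Bakhtin and Dow [1] obtain regularity of limit shapes from a second-order estimate along a symmetry. The critical dimension four also occurs for the random-field surfaces of Dario, Harel and Peled [5]. The models in [5] and [6] have an elastic energy from the outset, whereas ours has only a hard constraint. Our main step is to show that the noise creates such an energy. We do this by displacing the observations with positive errors relative to the others.

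Section II describes the estimator, Section III states the results, and Section IV lists open questions. All proofs are in the Appendix.

## II. FUZZY SIEVES AND LIPSCHITZ LEAST SQUARES

### A. The Sieve

Let $X=[0,1]^N$. As in [13], let $A_m$ be the class of systems with at most $m$ Gaussian rules,

$$f(x)=\frac{\sum_{j=1}^m\beta_j\prod_{i=1}^N a_{ij}\exp\big(-(x_i-\mu_{ij})^2/2\sigma_{ij}^2\big)}{\sum_{j=1}^m\prod_{i=1}^N a_{ij}\exp\big(-(x_i-\mu_{ij})^2/2\sigma_{ij}^2\big)}.$$

The parameters satisfy $|\beta_j|\le c_1m$, $|\mu_{ij}|\le c_2m$, $c_3/m\le\sigma_{ij}\le c_3m$, $0\le a_{ij}\le c_4m$ and $\max_j\min_i a_{ij}\ge c_4/m$, for fixed positive $c_1,\dots,c_4$.

We normalize the expert's bound to one and measure gradients in the Euclidean norm; [13] bounds each partial derivative instead. The sieve is

$$\Theta_m=\{f\in A_m:\ |f|\le1\text{ and }|\nabla f|\le1\text{ on }X\}.$$

The estimator $\hat\theta_n$ is any measurable minimizer of $\sum_{t=1}^n(y_t-f(x_t))^2$ over $\Theta_{m(n)}$.

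### B. The Many-Rule Regime

A *Lipschitz least squares estimator* minimizes the same criterion over all 1-Lipschitz functions. Lemma A.3 shows that, with enough rules, $\hat\theta_n$ is uniformly within $o(n^{-1/N})$ of such an estimator. All our theorems hold for both estimators.

## III. MAIN RESULTS

### A. Heuristics and Definitions

The following picture explains the exponents, although the proofs do not rely on it. Neighbouring inputs are about $n^{-1/N}$ apart. Oscillating on that scale lowers the mean squared residual by about $n^{-1/N}W(\xi)$, where $\xi$ is the local average slope. If $W$ is uniformly concave, the local average $f$ of the estimator approximately minimizes

$$n^{-1}\sum_t(y_t-f(x_t))^2-n^{-1/N}\int W(\nabla f).$$

The second term is a roughness penalty, corresponding to a bandwidth $h=n^{-1/(2N)}$. One therefore expects a bias $h^s$ at smoothness $s\le2$, and a standard deviation $(nh^N)^{-1/2}=n^{-1/4}$.

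**Assumption 1 (Data-Generating Process):** $N\ge3$ and $y_t=\theta^*(x_t)+e_t$. The inputs are i.i.d. uniform on $X$. The errors are i.i.d. and independent of the inputs, with mean zero, positive variance, and $E\exp(\tau|e_1|)<\infty$ for some $\tau>0$.

**Assumption 2 (Contour Knowledge):** $\theta^*$ is 1-Lipschitz and $\|\theta^*\|_\infty\le b$, where $b\in(0,1)$ is fixed.

**Assumption 3 (Number of Rules):** $m(n)\ge n^{6N}$.

We have not tried to optimize the exponent in Assumption 3.

We write $a\preceq a'$ if $a\le(\log n)^Ca'$ for some constant $C$ and all large $n$. Constants may depend on $N$, $b$, the sieve constants, the error law, and the fixed quantities in each theorem. They are otherwise uniform in $\theta^*$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. Its complement holds *with high probability* (w.h.p.). Finally,

$$\rho_n=\max\{n^{-1/4},\,n^{-1/N}\}.$$

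### B. Arbitrary Surfaces

**Theorem 1:** Under Assumptions 1–3, $\|\hat\theta_n-\theta^*\|_\infty\preceq n^{-1/(2N)}$ w.h.p. Moreover, with the supremum taken over all surfaces satisfying Assumption 2,

$$n^{-1/(2N)}\preceq\sup_{\theta^*}E\|\hat\theta_n-\theta^*\|_\infty\preceq n^{-1/(2N)}.$$

*Comments on Theorem 1.* This gives the rate in the norm used in [13]. The lower bound is in the spirit of [3], [11] and [18], and is included for comparison. The upper bound is also the starting point for the next two theorems.

### C. Smooth Surfaces

For a ball $B(x,r)\subset X$, let $\Delta(x,r)$ be the uniform distance on that ball from $\theta^*$ to the affine functions whose gradient has norm at most $b$.

**Theorem 2:** Under Assumptions 1–3, uniformly over balls $B(x,r)\subset X$,

$$E|\hat\theta_n(x)-\theta^*(x)|\preceq\rho_n+\frac{n^{-1/N}}{r}+\Delta(x,r).$$

In particular, $E\int_X|\hat\theta_n-\theta^*|\preceq\rho_n$ if $\theta^*$ is affine with $|\nabla\theta^*|\le b$.

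**Assumption 4 (Smoothness):** $|\nabla\theta^*|\le b$, and $|\nabla\theta^*(x)-\nabla\theta^*(x')|\le K|x-x'|^{s-1}$ for fixed $s\in(1,2]$ and $K>0$.

Fix a closed cube $S$ in the interior of $X$. Call $\theta^*$ *nondegenerate on $S$* if $\nabla\theta^*(x)$ has a bounded density when $x$ is uniform on $S$. Where this is assumed, constants may depend on the bound. By the inverse function theorem, a $C^2$ surface with nonsingular Hessian on $S$ is nondegenerate there.

**Theorem 3:** There are functions $M_n\ge0$, not depending on $\theta^*$, with

$$\int_{|\xi|\le b}M_n(\xi)\,d\xi\preceq n^{-s/(2N)}+n^{-1/4},$$

such that, under Assumptions 1–4,

$$E|\hat\theta_n(x)-\theta^*(x)|\le M_n(\nabla\theta^*(x))\qquad\text{for all }x\in S.$$

Consequently, if $\theta^*$ is nondegenerate on $S$,

$$E\int_S|\hat\theta_n-\theta^*|\preceq n^{-s/(2N)}+n^{-1/4}.$$

*Comments on Theorems 2 and 3.* The estimator uses neither $s$ nor $K$. The rate in Theorem 3 beats $n^{-1/(N+2)}$ whenever $s>2N/(N+2)$. For $(N,s)=(3,3/2)$ and $(4,2)$, it equals Stone's optimal rate $n^{-s/(2s+N)}$ for the smoother class.

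**Remark 1:** Nondegeneracy is used only to average $M_n$ over slopes. The same rate therefore holds for every surface in Assumption 4 if the risk is averaged over the addition of a linear trend, with slope uniform in a fixed ball on which the assumptions remain valid. Without any averaging, Theorem 2 gives $n^{-2/(3N)}$ on $S$ for $s=2$. For $N=3$ this already beats the Lipschitz minimax rate.

### D. Lower Bounds

**Theorem 4:** Let Assumptions 1–3 hold.

a) If $\theta^*$ is $b$-Lipschitz, then $E\int_S|\hat\theta_n-\theta^*|\ge cn^{-1/N}$ for some $c>0$ and all large $n$.

b) Suppose that $N=3$, the errors are Gaussian, Assumption 4 holds with $s=2$, and $\theta^*$ is nondegenerate on $S$. Then $n^{-1/4}\preceq E\int_S|\hat\theta_n-\theta^*|$.

**Corollary (Exact Rate):** Let Assumptions 1–4 hold with $s=2$, and let $\theta^*$ be nondegenerate on $S$. If $N=3$, let the errors be Gaussian. Then

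$$\rho_n\preceq E\int_S|\hat\theta_n-\theta^*|\preceq\rho_n .$$

**Remark 2:** Chatterjee [4] expresses the error of constrained least squares through the maximizer of a penalized local Gaussian width. Here, at radii well above $n^{-1/N}$, the normalized width stays of order $n^{-1/N}$. Estimates of it up to constants therefore cannot locate the maximizer. Lemma A.5 supplies second-order information instead.

## IV. CONCLUDING REMARKS AND FURTHER RESEARCH

A gradient bound does more than secure consistency. Together with the noise, it regularizes a large fuzzy system at an effective bandwidth $n^{-1/(2N)}$. This oversmooths the roughest admissible surfaces. At typical smooth ones, it gives an error below the best guarantee available for the Lipschitz class.

Several questions remain open. We do not know whether $M_n$ satisfies its bound uniformly in $\xi$, which would remove nondegeneracy from Theorem 3. Lemma A.5 uses the smoothness of the Euclidean norm, so the coordinatewise bound of [13] needs a further argument. Nonuniform or dependent inputs, absolute-error training, and intermediate numbers of rules are also not covered.

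## APPENDIX: MATHEMATICAL PROOFS

Throughout, $c$ and $C$ are positive constants and $\Lambda$ is a fixed power of $\log n$. All three may change from line to line.

Put $\ell=n^{1/N}$ and $\lambda=1/\ell$, and magnify inputs and function values by $\ell$. The inputs become $X_i=\ell x_i$, with one point per unit volume, and the surface becomes $\theta(x)=\ell\theta^*(x/\ell)$. Lipschitz constants are unchanged. For a candidate $\theta+v$, the least squares criterion is $\sum e_i^2-2\lambda J(v)$, where

$$J(v)=\sum_i\Big(e_iv(X_i)-\frac\lambda2v(X_i)^2\Big).$$

We consider two kinds of problem, each on a domain $\Omega$ of volume $V$.

- In the *cube problem*, $\Omega=[0,\ell]^N$ carries the rescaled sample, and the *target* $\theta$ is any 1-Lipschitz function.
- In a *torus problem*, $\Omega=\mathbb R^N/L\mathbb Z^N$ with $\ell^{1/2}\le L\le\ell$. The $X_i$ form a unit-intensity Poisson process with independent marks $e_i$ drawn from the error law. The target is a 1-Lipschitz function on $\mathbb R^N$ of the form affine plus periodic, and $v$ is required to be periodic.

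All bounds are uniform in $L$ and in the target. Note that $V^{1/2}\ge\ell^{3/4}$.

Let $\mathcal C=\{v:\theta+v\text{ is 1-Lipschitz}\}$ and $F=\max_{\mathcal C}J$. Members of $\mathcal C$ are 2-Lipschitz. A maximizer is called a *fit*. All fits agree at the sample points, and $\hat v$ denotes the largest one (zero if the sample is empty). With residuals $\varepsilon_i=e_i-\lambda\hat v(X_i)$, convexity of $\mathcal C$ gives

$$\sum_i\varepsilon_i\,(v-\hat v)(X_i)\le0\qquad(v\in\mathcal C).\tag{1}$$

Taking $v=\hat v\pm1$ and $v=0$ yields

$$\sum\varepsilon_i=0,\qquad\sum\varepsilon_i\hat v(X_i)\ge0,\qquad\sum\varepsilon_i^2\le\sum e_i^2.\tag{2}$$

Hence $\|\hat v\|_\infty\le C\ell(1+\max|e_i|)$. Also $0\le F\le\ell\sum e_i^2$. These variables have polynomially bounded moments, so negligible events contribute $o(1)$ to the expectations below.

Subdivide $\Omega$ dyadically down to *cells* $Q$ with side in $[1,2)$. Write $[f]_Q=\operatorname{osc}_Qf+\int_Q|\nabla f|$. This is at most $C$ times the Lipschitz constant of $f$ on $Q$.

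**Lemma A.1:** There is an event $\mathcal E$, holding w.h.p. and not depending on the target, on which:

i) $\sum_{X_i\in Q}(1+|e_i|)\preceq1$ for every cell $Q$;

ii) every point of $\Omega$ is within distance $\Lambda$ of a sample point;

iii) for $\psi(e)\in\{1,e,e^+\}$ and every Lipschitz $f$,

$$\Big|\sum_i\psi(e_i)f(X_i)-E\psi(e_1)\int f\Big|\preceq\sum_Q[f]_Q+V^{-1/2}\int|f|.$$

**Proof:** We use the standard dyadic argument [7]. By Bernstein's inequality, w.h.p. every dyadic cube $U$ satisfies

$$\Big|\sum_{X_i\in U}\psi(e_i)-|U|\,E\psi(e_1)\Big|\preceq|U|^{1/2},$$

for the listed $\psi$ and for $\psi=1+|e|$. This gives i) and ii).

For iii), telescope $f$ through its averages on dyadic cubes. The global average contributes the last term. If $U$ has side $t$ and parent $U'$, their averages differ by at most $Ct^{1-N}\int_{U'}|\nabla f|$, by Poincaré's inequality. Cubes of side $t$ thus contribute $\preceq t^{1-N/2}\int|\nabla f|$, which is summable over dyadic $t\ge1$. By i), the remainder within a cell contributes $\preceq\operatorname{osc}_Qf$. ∎

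**Lemma A.2:** There is a constant $C_0$ such that, on $\mathcal E$, every fit $v$ satisfies $\|v\|_\infty\le H:=\ell^{1/2}(\log n)^{C_0}$.

**Proof:** Let $I(t)=\int(v-t)^+$. Take $t\ge D\ge8\sqrt N$ and $f=(v-t)^+$. Since $\min(v,t)\in\mathcal C$, (1) gives

$$\lambda t\sum f(X_i)\le\sum e_if(X_i).$$

On any cell where $f$ is not identically zero, $v\ge t-D/2$. Therefore $\sum_Q[f]_Q\le CI(t-D)/D$. Applying Lemma A.1 iii) with $\psi=1$ and $\psi=e$, we get

$$I(t)\le\Lambda(1+\ell/D)\big(I(t-D)/D+V^{-1/2}I(t)\big).$$

With this $\Lambda$, choose $D=3(\Lambda\ell)^{1/2}$. Since $V^{1/2}\ge\ell^{3/4}$, it follows that $I(t)\le I(t-D)/2$ for large $n$. As $I(0)\le n^C$, we have $I(jD)\le1/n$ for some $j\le C\log n$. The Lipschitz property then gives $v\le jD+1$. The lower bound is symmetric. ∎

We shall use repeatedly that $\lambda H\le1$, $\lambda H^2\preceq1$ and $H\le V^{1/2}$.

**Lemma A.3:** W.h.p., there is a fit $v$ of the cube problem such that $\ell\hat\theta_n(\cdot/\ell)=\theta+v+o(1)$ uniformly. Moreover $\|v-\hat v\|_\infty\preceq1$.

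**Proof:** Work in the original scale, on $\mathcal E$. Let $u$ be a Lipschitz least squares estimator. By Lemma A.2, $|u|\le1$. Extend $u$ to $\mathbb R^N$, keeping this bound and its Lipschitz constant.

Set $w=2n^{-2}$. Place rules of width $w$ and weight one at the points $\mu_j$ of $w^3\mathbb Z^N\cap[-1,2]^N$, with consequents $u(\mu_j)$. There are at most $n^{6N}$ of them. After a common normalization, the numerator and denominator are Riemann sums for $u*\varphi_w$ and $1$, where $\varphi_w$ is the Gaussian density of width $w$. On $X$, their errors are $O(w^2)$ and the errors in their gradients are $O(w)$. The system is therefore within $Cw$ of $u$ and has gradient at most $1+Cw$. Dividing its consequents by $1+Cw$ gives $f\in\Theta_{m(n)}$ with $\|f-u\|_\infty\le Cw$.

The projection inequality and the definition of $\hat\theta_n$ now give

$$\sum(\hat\theta_n-u)^2(x_t)\le\sum(y_t-f(x_t))^2-\sum(y_t-u(x_t))^2\preceq nw.$$

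Thus $\eta:=\max_t|\hat\theta_n-u|(x_t)\preceq n^{-1/2}$, and $\ell\eta\to0$. Clip $\hat\theta_n$ between the smallest and largest 1-Lipschitz extensions of the values $u(x_t)$. This moves it by at most $\eta$ and produces an exact minimizer. The last assertion follows from Lemma A.1 ii). ∎

**Lemma A.4 (Comparison):** Consider two problems, each on its event $\mathcal E$, with targets $\theta_1,\theta_2$ and fits $v_1,v_2$. Put $u_k=\theta_k+v_k$. Let $B$ be a closed ball which, for each problem, lies in the cube or inside one period. Suppose the marked samples coincide in $B$, that $\theta_1\le\theta_2$ on $B$, and that $\theta_1+2H\le\theta_2$ on $\partial B$. Then $u_1\le u_2+\Lambda$ on $B$.

The same conclusion holds everywhere for two torus problems with the same sample, if $\theta_2-\theta_1$ is periodic and nonnegative.

**Proof:** By Lemma A.2, $u_1\le u_2$ on $\partial B$. Let $w=(u_1-u_2)^+1_B$, extended periodically where necessary. Both $u_1-w$ and $u_2+w$ are 1-Lipschitz, as one sees by splitting segments at $\partial B$. Applying (1) to each problem and adding gives $\sum(v_1-v_2)(X_i)w(X_i)\le0$. But $v_1-v_2\ge w$ wherever $w>0$. Hence $w$ vanishes at the sample points, and Lemma A.1 ii) finishes the proof. For the second statement, take $w=(u_1-u_2)^+$. ∎

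The next lemma is the source of the rigidity. It shows that a smooth imbalance between positive and negative errors raises the optimal value only at second order.

**Lemma A.5 (Displacement):** Consider a torus problem with target $\xi\cdot x$, where $|\xi|<1$. Let $g$ be a smooth periodic vector field with $\|Dg\|_\infty\le1/2$, and put $1+q=\det(I+Dg)$. Let $E_g$ refer to the Poisson sample in which points with positive marks have their intensity multiplied by $1+q(x)$. Then

$$E_gF\le EF+C\Big|\int g\,(1+q)\Big|+C\int|g|^2(1+q).$$

**Proof:** Put $\gamma(z)=|z|-\xi\cdot z$. A periodic $v$ belongs to $\mathcal C$ exactly when $v(x)-v(x')\le\gamma(x-x')$ for all $x,x'$. Let $z_{ij}$ minimize $\gamma$ over the representatives of $X_i-X_j$ modulo $L\mathbb Z^N$. Since $\gamma$ is subadditive, the restrictions of $\mathcal C$ to the sample are exactly the vectors with $v_i-v_j\le\gamma(z_{ij})$.

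By (1), $\hat v$ maximizes $\sum\varepsilon_iv_i$ over these vectors. Linear programming duality gives numbers $\pi_{ij}\ge0$, $i\ne j$, with

$$\sum_j(\pi_{ij}-\pi_{ji})=\varepsilon_i,\qquad\sum\pi_{ij}\gamma(z_{ij})=\sum\varepsilon_i\hat v(X_i).$$

Choose such a plan with least total mass. No point both sends and receives, because a route $i\to j\to k$ could be shortened at no extra cost. Hence $\sum_j(\pi_{ij}+\pi_{ji})=|\varepsilon_i|$. Also

$$F=\frac\lambda2\sum\hat v(X_i)^2+\sum\pi_{ij}\gamma(z_{ij}).$$

Now move each $X_i$ by a vector $a_i$, keeping its mark, and call the new maximum $F'$. For any real $t$,

$$e_it-\frac\lambda2t^2\le\frac\lambda2\hat v(X_i)^2+\varepsilon_it.$$

Using the same plan for the moved points, we obtain

$$F'\le\frac\lambda2\sum\hat v(X_i)^2+\sum\pi_{ij}\gamma(z_{ij}+a_i-a_j).$$

Let $d_i$ be the distance from $X_i$ to its nearest neighbour. Since $|z+a|\le|z|+a\cdot z/|z|+|a|^2/(2|z|)$,

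$$F'\le F+\sum\pi_{ij}\nabla\gamma(z_{ij})\cdot(a_i-a_j)+\sum|\varepsilon_i|\,|a_i|^2/d_i.\tag{3}$$

Let $a=(\mathrm{id}+g)^{-1}-\mathrm{id}$. For $t\in\Omega$, take $a_i=a(X_i+t)$ if $e_i>0$, and $a_i=0$ otherwise. By the Poisson mapping theorem [14], the moved sample is a translate of one with the law defining $E_g$. The maximum is translation invariant, so $EF'=E_gF$ for every $t$.

Average (3) over $t$ with the sample fixed. Since $|\nabla\gamma|\le2$,

$$\frac1V\int F'\,dt\le F+\frac1V\Big|\int a\Big|\sum|\varepsilon_i|+\frac1V\int|a|^2\,\sum\frac{|\varepsilon_i|}{d_i}.$$

A ball of radius $r$ contains a sample point with probability at most $Cr^N$. As $N\ge3$, the Mecke formula [14] gives $E\sum(1+1/d_i)^2\le CV$. By (2) and the Cauchy–Schwarz inequality, $E\sum|\varepsilon_i|(1+1/d_i)\le CV$. Finally, a change of variables gives $\int a=-\int g(1+q)$ and $\int|a|^2=\int|g|^2(1+q)$. ∎

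Put $A_*=\ell\rho_n=\max\{1,\ell^{1-N/4}\}$.

**Lemma A.6 (Affine Targets):** In a torus problem whose target is affine with slope $|\xi|<1$, every $x$ satisfies

$$E\hat v(x)^2\preceq A_*^2,\qquad|E\hat v(x)|\preceq1.$$

**Proof:** The field $\hat v$ is stationary. By (2), $\lambda\sum\hat v(X_i)=\sum e_i$. By Lemmas A.1 and A.2, $|\sum\hat v(X_i)-\int\hat v|\preceq V$ on $\mathcal E$. Taking expectations proves the second assertion. It also follows that, on $\mathcal E$, the spatial mean $\bar v$ of $\hat v$ satisfies

$$|\bar v|\preceq1+\ell V^{-1/2}\preceq A_*.\tag{4}$$

For $A\le H$, define

$$\mathcal C_A=\{v\in\mathcal C:\|v\|_2\le AV^{1/2},\ \|v\|_\infty\le H\},\qquad G(h)=\max_{v\in\mathcal C_A}\Big(J(v)+\int hv\Big).$$

By Lemma A.2, $\hat v\in\mathcal C_H$ w.h.p. We prove the following, for a sufficiently large power $\Lambda_0$ of $\log n$.

*Claim.* If $\Lambda_0A_*\le A\le H$ and $P(\hat v\notin\mathcal C_A)\le n^{-6}$, then the event $\{\hat v\in\mathcal C_A\setminus\mathcal C_{A/2}\}$ is negligible, uniformly in $A$.

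Applying the Claim $O(\log n)$ times gives $\|\hat v\|_2^2\preceq A_*^2V$ w.h.p. The first assertion then follows by stationarity.

Let $\mathcal T_R$ be the space of real trigonometric polynomials on $\Omega$ with frequencies $0<|k|\le2/R$, where $k\in(2\pi/L)\mathbb Z^N$. Its dimension is at most $CV/R^N$. Fix a smooth, radially nonincreasing $\chi$ with $\chi=1$ on $|k|\le1$ and $\chi=0$ on $|k|\ge2$. Let $P_R$ be the Fourier multiplier $\chi(Rk)$. It is convolution with a rescaled Schwartz function, so

$$\|\hat v-P_R\hat v\|_\infty\le C_1R,\qquad\|\nabla P_R\hat v\|_\infty\le C_1.\tag{5}$$

Put $R_0=A/(4C_1)$, which is at least one. No constant below depends on $A$ or $\Lambda_0$.

*Step 1: concentration.* Fix $1\le R\le\ell^{1/2}$. We show that w.h.p.

$$|G(h)-EG(h)|\preceq AVR^{-N/2}\quad\text{for all }h\in\mathcal T_R\text{ with }\|h\|_\infty\le n.\tag{6}$$

We use Talagrand's inequality in the following form [15, Ch. 4]. Let $Z$ be a function of independent coordinates. Suppose that for each $\omega$ there is $\alpha(\omega)$, of Euclidean norm at most $D$, with $Z(\omega)\le Z(\omega')+\sum_Q\alpha_Q(\omega)1\{\omega_Q\ne\omega'_Q\}$ for all $\omega'$. Then

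$$P(|Z-\operatorname{med}Z|\ge t)\le4\exp(-t^2/4D^2).$$

Empty every cell that violates Lemma A.1 i). This changes the sample only on a negligible event, and changes $EG(h)$ by $o(1)$. The cell contents remain independent. Each cell now contributes at most $\Lambda\sup_Q|v|$ in absolute value to $J(v)$. Moreover,

$$\sum_Q\sup_Q|v|^2\le CA^2V\qquad(v\in\mathcal C_A).\tag{7}$$

The inequality therefore applies to $G(h)$ with $D\preceq AV^{1/2}$, taking $\alpha_Q=2\Lambda\sup_Q|v|$ for a maximizing $v$. The mean and median differ by at most $CD$.

The set of $h$ in (6) has an $n^{-3}$-net in the uniform norm of size $\exp(CVR^{-N}\log n)$, and $G$ is $HV$-Lipschitz in that norm. A union bound proves (6).

The hypothesis of the Claim gives $EF\le EG(0)+1$. When $\hat v\in\mathcal C_A$, we have $G(0)=F$ and $G(h)\ge F+\int h\hat v$. Outside a negligible event, (6) therefore implies that whenever $\hat v\in\mathcal C_A$,

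$$\int h\hat v\le EG(h)-EF+\Lambda AVR^{-N/2}\tag{8}$$

simultaneously for all $h$ in (6). Here $EG(\cdot)$ is a deterministic function, so its argument may be chosen after seeing the sample.

*Step 2: the cost of a perturbation.* Let $R_0\le R\le\ell^{1/2}$. Let $g$ have components in $\mathcal T_R$, with $\|g\|_\infty\le c_0$ for a small constant $c_0$. Put $\kappa=Ee_1^+>0$. We show that

$$EG(\kappa\operatorname{div}g)-EF\preceq\|g\|_2^2+V/R^2.\tag{9}$$

Bernstein's inequalities for trigonometric polynomials and the Sobolev inequality on cells give

$$\|Dg\|_\infty\le Cc_0/R,\qquad\sum_Q\sup_Q|D^jg|^2\le CR^{-2j}\|g\|_2^2\quad(j=1,2).\tag{10}$$

Thus $q=\det(I+Dg)-1$ satisfies $|q|\le C|Dg|\le1$, $|q-\operatorname{div}g|\le C|Dg|^2$ and $|\nabla q|\le C|D^2g|$. Since $\int g=0$, Lemma A.5 gives

$$E_gF\le EF+C\|g\|_2^2.\tag{11}$$

The law defining $E_g$ can be realized in a second way. Delete each positive-mark point independently with probability $q^-(X_i)$. Then add an independent Poisson process of positive-mark points, with $q^+$ times their original intensity. Let $\tilde J$ be the new objective. For $v\in\mathcal C_A$, conditionally on the original sample $\omega$,

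$$E[\tilde J(v)\mid\omega]\ge J(v)+\kappa\int q^+v-\sum e_i^+(q^-v)(X_i)-\lambda\int|q|v^2.$$

We compare the right side with $J(v)+\kappa\int v\operatorname{div}g$. Write $T=V^{1/2}\|g\|_2/R$. By (7), (10), Lemma A.1 iii) and the Cauchy–Schwarz inequality, on $\mathcal E$,

$$\Big|\sum e_i^+(q^-v)(X_i)-\kappa\int q^-v\Big|\preceq T\,(1+A/R+AV^{-1/2}),$$

$$\int|q-\operatorname{div}g|\,|v|\le CTA/R,\qquad\lambda\int|q|v^2\le CT\lambda HA.$$

Each bound is $\preceq T$, because $A\le4C_1R$, $A\le V^{1/2}$ and $\lambda HA\preceq1$. Maximize over $v\in\mathcal C_A$ and take expectations to get

$$EG(\kappa\operatorname{div}g)\le E_gF+\Lambda T+1.$$

Together with (11) and $2T\le\|g\|_2^2+V/R^2$, this proves (9).

*Step 3: intermediate scales.* Work on the event where $\hat v\in\mathcal C_A$ and (8) holds. For $R$ as in Step 2, put $Y=\|\nabla P_R\hat v\|_2^2$ and $g=-\eta\nabla P_R\hat v$, with $0<\eta\le c_0/C_1$. This $g$ is admissible by (5). Since $0\le\chi\le1$, we have $\int\hat v\operatorname{div}g\ge\eta Y$. Thus (8) and (9) give

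$$\kappa\eta Y\le\Lambda\big(\eta^2Y+V/R^2+AVR^{-N/2}\big).$$

Choose $\eta=\min\{c_0/C_1,\kappa/(2\Lambda)\}$ and absorb the first term. Since $0\le\chi(Rk)-\chi(2Rk)\le2R|k|\chi(Rk)$,

$$\|(P_R-P_{2R})\hat v\|_2^2\le4R^2Y\preceq V(1+AR^{2-N/2})\preceq VAA_*.\tag{12}$$

*Step 4: large scales.* For $v\in\mathcal C$ and $w=v-\hat v$, (1) gives $J(v)\le F-\frac\lambda2\sum w(X_i)^2$. On $\mathcal E$, Lemma A.1 ii) gives $\|w\|_2^2\preceq\sum w(X_i)^2+V$. Hence

$$G(h)\le F+\int h\hat v+\Lambda\big(\|h\|_2^2/\lambda+\lambda V\big).$$

For deterministic $h$ with mean zero, $E\int h\hat v=0$ by stationarity. So (8), at scale $\ell^{1/2}$, becomes

$$\int h\hat v\preceq\|h\|_2^2/\lambda+\lambda V+AV\ell^{-N/4}.$$

For $R\ge\ell^{1/2}$, take $h=\eta\lambda(P_R\hat v-\bar v)$, which lies in $\mathcal T_{\ell^{1/2}}$. Then $\int h\hat v\ge\eta\lambda\|P_R\hat v-\bar v\|_2^2$. Absorbing as in Step 3, we get

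$$\|P_R\hat v-\bar v\|_2^2\preceq V(1+A\ell^{1-N/4})\preceq VAA_*.\tag{13}$$

*Step 5: summation.* Telescope over $R=R_0,2R_0,\dots$, stopping at the first value that is at least $\ell^{1/2}$. There are $O(\log n)$ scales. By (4), (5), (12) and (13),

$$V^{-1/2}\|\hat v\|_2\le A/4+\Lambda(AA_*)^{1/2}.$$

This is at most $A/2$ if $\Lambda_0\ge16\Lambda^2$, which proves the Claim. ∎

To pass to general surfaces we use two auxiliary targets. Fix $b<b_1<b_2<1$. Let $C_2H\le L\le\ell$, with $C_2$ a large constant, and identify the torus with $[-L/2,L/2]^N$.

- The *flat barrier* with slope $|\xi|\le b$ is $\xi\cdot x+\frac{1-b}2\min\{(|x|-L/8)^+,L/8\}$, with the second term extended periodically. For it, put $U=B(0,L/16)$ and $U'=B(0,L/8)$.
- The *curved barrier* is $\min\{4|x|^2/L,\ b_2^2L/16\}$, extended periodically. For it, put $U=B(0,bL/8)$ and $U'=B(0,b_1L/8)$.

Both have Lipschitz constant bounded away from one.

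**Lemma A.7 (Barriers):** For either barrier, the largest fit $v^\circ$ satisfies

$$\frac1{|U|}\int_UE|v^\circ|\preceq A_*+\frac\ell L,\qquad\frac1{|U|}\int_U|Ev^\circ|\preceq\frac\ell L.$$

**Proof:** For $x\in U'$, let $v^x$ be the largest fit, from the same sample, for the affine target tangent to the barrier at $x$. Then $v^\circ(x)\ge v^x(x)-\Lambda$ on $\mathcal E$. For the flat barrier, this is the second part of Lemma A.4. For the curved one, use the first part on $B(x,(b_2-b_1)L/8)$. On its boundary the barrier exceeds its tangent by $(b_2-b_1)^2L/16\ge2H$. Lemma A.6 now gives

$$E[v^\circ(x)^-]\preceq A_*,\qquad(Ev^\circ(x))^-\preceq1\qquad(x\in U').\tag{14}$$

Let $0\le\zeta\le1$ be a $C/L$-Lipschitz cutoff, equal to one on $U$ and zero off $U'$. Then $-cL\zeta\in\mathcal C$ for small $c$. By (1) and Lemmas A.1 and A.2, on $\mathcal E$,

$$-cL\sum\varepsilon_i\zeta(X_i)\le\sum\varepsilon_iv^\circ(X_i)\le\sum e_iv^\circ(X_i)\preceq V.$$

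Also $|\sum e_i\zeta(X_i)|\preceq V/L$. Since $\lambda v^\circ(X_i)=e_i-\varepsilon_i$, it follows that $\sum(\zeta v^\circ)(X_i)\preceq V\ell/L$. The function $\zeta v^\circ$ is $C$-Lipschitz, so Lemma A.1 iii) gives the one-sided bound

$$\int\zeta v^\circ\preceq V\ell/L.$$

Take expectations, and combine this with (14) and the identity $|t|=t+2t^-$. ∎

*Transfer to the cube.* Let $z+[-L/2,L/2]^N\subset[0,\ell]^N$, with $L\le\ell/2$. The observations in this window, translated by $-z$, form a sample on the torus. Its law differs from the Poisson law only in its size, which is binomial with parameters $n$ and $p=(L/\ell)^N\le1/8$. The ratio of the binomial to the Poisson probability of $k$ equals

$$P\big(\mathrm{Poi}(n(1-p))=n-k\big)\big/P\big(\mathrm{Poi}(n)=n\big),$$

which is bounded by Stirling's formula. Hence negligible events stay negligible, and nonnegative expectations grow by at most a constant factor. The total variation distance between the two laws is at most $p$ [2].

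**Proof of Theorem 1:** The upper bounds follow from Lemmas A.2 and A.3.

For the lower bound, put $t=\ell/\lceil\ell^{1/2}\log n\rceil$. Let $\theta(x)$ be the distance from the first coordinate of $x$ to $2t\mathbb Z$. The corresponding $\theta^*$ satisfies Assumption 2 for large $n$. With $d_i$ the nearest-neighbour distances, the function

$$u_0(x)=\sum_i\operatorname{sign}(e_i)\big(\tfrac12\min(d_i,1)-|x-X_i|\big)^+$$

is 1-Lipschitz. Therefore

$$EF\ge EJ(u_0-\theta)\ge cn-\lambda n(t+1)^2\ge cn/2.$$

Let $v$ be any fit. Since $|\nabla\theta|=1$ almost everywhere, $|\nabla v|^2\le-2\nabla\theta\cdot\nabla v$. Integrating along each linear piece of $\theta$ gives $\int|\nabla v|^2\le4n\|v\|_\infty/t$. Morrey's inequality with exponent $2N$ and the bound $|\nabla v|\le2$ give $[v]_Q\le C(\int_Q|\nabla v|^2)^{1/(2N)}$. Thus, on $\mathcal E$,

$$F\le\sum e_iv(X_i)\preceq n(\|v\|_\infty/t)^{1/(2N)}+n^{1/2}H.$$

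Apply this to the fit in Lemma A.3, take expectations, and use Jensen's inequality. We obtain $t\preceq\ell E\|\hat\theta_n-\theta^*\|_\infty+1$, which is the required bound. ∎

**Proof of Theorem 2:** Write $x$ for the rescaled point and $\Delta$ for $\ell$ times the approximation error in the theorem. Let $\alpha$ be a best affine approximant of $\theta$ on the rescaled ball, with slope $\xi$. Put $L=\ell r/\sqrt N$. By Lemma A.3, it suffices to prove

$$E|\hat v(x)|\preceq A_*+\ell/L+\Delta.$$

If $L<C_2H$, this follows from Lemma A.2, because $H\preceq\ell/H$.

Otherwise, fix $y\in U$ and use the window centred at $z=x-y$, which lies in $B(x,\ell r)$. Translate the flat barrier of slope $\xi$ to $z$, and add a constant so that its flat part equals $\alpha+\Delta$. It dominates $\theta$ on $B(z,L/4)$, with a gap of at least $(1-b)L/16\ge2H$ on the boundary. Lemma A.4 gives, w.h.p.,

$$\hat v(x)\le2\Delta+v^\circ(y)+\Lambda.$$

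Take expectations of positive parts, transfer to the Poisson law, and average over $y\in U$. Lemma A.7 bounds $E\hat v(x)^+$ as required. For the negative part, replace $(\theta,e)$ by $(-\theta,-e)$, recalling that any two fits differ by at most $\Lambda$ on $\mathcal E$.

If $\theta^*$ is affine, take $r$ to be the distance to $\partial X$ and integrate. Where $r<n^{-1/N}$, use Theorem 1 instead. ∎

**Proof of Theorem 3:** Put $L=c\ell^{s/2}$, with $c=\min\{\operatorname{dist}(S,\partial X),2/K\}$, and $\Delta=K\ell^{1-s/2}$. Since $s>1$, we have $L\ge C_2H$ for large $n$. Let $x\in\ell S$ and $\xi=\nabla\theta(x)$. Considering $|w|\le\ell^{1/2}$ and $|w|>\ell^{1/2}$ separately gives

$$\theta(x+w)-\theta(x)-\xi\cdot w\le K\ell^{1-s}|w|^s\le\Delta+2|w|^2/L.$$

The curved barrier has gradient $\xi$ at $y=L\xi/8\in U$. Use the window centred at $x-y$, which lies in the cube. After adding a constant, the translated barrier at $x+w$ equals

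$$\theta(x)+\Delta+\xi\cdot w+4|w|^2/L\qquad\text{for }|w|\le(b_2-b_1)L/8.$$

It dominates $\theta$ on this ball, with a gap of at least $(b_2-b_1)^2L/32\ge2H$ on the boundary. Lemma A.4 and the transfer to the Poisson law give

$$E\hat v(x)^+\le\Delta+\Lambda+CE|v^\circ(L\xi/8)|.$$

The negative part has the same bound, with $\xi$ and the errors reversed in sign. Define $M_n(\xi)$ as $\ell^{-1}$ times the sum of these two bounds and the error $\Lambda$ from Lemma A.3. It depends on neither $\theta^*$ nor $x$. By Lemma A.7,

$$\int_{|\xi|\le b}M_n\preceq\ell^{-1}(\Delta+A_*+\ell/L)\preceq n^{-s/(2N)}+n^{-1/4}.$$

The last assertion follows by integrating $M_n$ against the bounded density of $\nabla\theta^*$. ∎

**Proof of Theorem 4:**

a) Put $\eta=(1-b)/4$. Call $X_i$ *exposed* if $d_i>1$, $B(X_i,2)\subset\ell S$ and $|e_i|>\lambda\eta$. The expected number of exposed points is at least $cn$.

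Let $v$ be any fit and $u=\theta+v$. Suppose that $|v|\le\eta$ on $B(X_i,1)$ for an exposed point $X_i$. On the boundary of that ball, $|u-u(X_i)|\le b+2\eta=1-2\eta$. Hence

$$|u(X_j)-u(X_i)|\le|X_j-X_i|-2\eta\qquad(j\ne i).$$

The fitted value at $X_i$ can then be moved in both directions with all the others fixed. This forces $\varepsilon_i=0$, so $|e_i|\le\lambda\eta$, a contradiction.

Thus $|v|$ exceeds $\eta$ somewhere in $B(X_i,1)$, and $\int_{B(X_i,2)}|v|\ge c$. These balls have bounded overlap. Summing over exposed points and using Lemma A.3 proves a).

b) Let $\Gamma$ be a large power of $\log n$, and put

$$a=\ell^{1/4}/\Gamma,\qquad L=\Gamma^2\ell^{3/4}.$$

Then $\ell/L=a/\Gamma$ and $aL=\Gamma\ell$. Fix $x\in\ell S$ and put $\xi=\nabla\theta(x)$. On the ball $B=B(x,(b_2-b_1)L/8)$, define

$$p(x+w)=\theta(x)-a+\xi\cdot w+4|w|^2/L.$$

Since $K/\ell\le2/L$ for large $n$, we have $(p-\theta)(x+w)\ge2|w|^2/L-a$. On $\partial B$ this exceeds $2H$.

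Let $\theta'=\min(\theta,p)$ on $B$, and $\theta'=\theta$ elsewhere. This target is 1-Lipschitz. It differs from $\theta$ by at most $a$, and only within distance $(aL)^{1/2}$ of $x$. Write $P'$ and $E'$ for data generated from $\theta'$. Let $\hat u$ be the largest Lipschitz least squares estimator in the rescaled units; it is a function of the data alone.

Lemma A.4, applied to $\theta'$ and the curved barrier, gives

$$\hat u(x)\le\theta(x)-a+v^\circ(L\xi/8)+\Lambda$$

w.h.p. under $P'$. Passing to the Poisson law changes the expectation of $v^\circ(L\xi/8)$ by at most $2H(L/\ell)^3+o(1)=o(1)$. Therefore

$$E'|\hat u(x)-\theta(x)|\ge a-|Ev^\circ(L\xi/8)|-\Lambda.\tag{15}$$

Let $\sigma^2$ be the error variance. Given the inputs, $\log(dP'/dP)$ is Gaussian under $P'$, with mean $\nu/2$ and variance

$$\nu=\sigma^{-2}\lambda^2\sum(\theta-\theta')^2(X_i).$$

By Lemma A.1 i), w.h.p. $\nu\preceq\ell^{-2}a^2(aL)^{3/2}=\Gamma^{-1/2}$. Choose $\Gamma$ so large that $\nu\le(\log n)^{-3}$. Then $dP'/dP\le2$ w.h.p. under $P'$, and so

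$$E'|\hat u(x)-\theta(x)|\le2E|\hat u(x)-\theta(x)|+1.$$

Combine this with (15) and average over $x\in\ell S$. By nondegeneracy and Lemma A.7, the average of $|Ev^\circ(L\xi/8)|$ is $\preceq a/\Gamma$. Enlarging $\Gamma$ if necessary, the average of $E|\hat u(x)-\theta(x)|$ is at least $a/4$. Lemma A.3 transfers this bound to the fuzzy estimator with a loss of $\Lambda=o(a)$. Since $a/\ell=n^{-1/4}/\Gamma$, the proof is complete. ∎
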